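# Fluctuations of the number of stationary points in constrained least-square optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of stationary points of a random least-square loss on the sphere, whose mean was found by Fyodorov and Tublin. We prove that this number is asymptotically Gaussian exactly when the noise variance satisfies $N^{-2}\ll\sigma^2\ll N^{-1/3}$, and that its variance is then of order $\min(N^2\sigma^2,\,N^{-1/2}\sigma^{-3})$.

## 1. Introduction

The Oblique Procrustes Problem of factor analysis [1] reduces to fitting an overdetermined linear system by a vector of prescribed length. Given an $M\times N$ matrix $A$ and a vector $\mathbf b\in\mathbb R^M$, one minimizes
$$H(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|^2,\qquad \|\mathbf x\|^2=N.$$
The stationary points solve $A^T(A\mathbf x-\mathbf b)=\lambda\mathbf x$ with a real Lagrange multiplier $\lambda$. We denote their number by $\mathcal N=\mathcal N(\sigma)$ in the following random model. All entries of $A$ and $\mathbf b$ are independent centred Gaussians, of variance $1/N$ for $A$ and $\sigma^2$ for $\mathbf b$, and $M/N\to\mu\in(1,\infty)$.

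Fyodorov and Tublin [2, 3] computed $\mathbb E\mathcal N$ by the Kac–Rice method. It is of order $N$ in the "bulk" regime $\sigma^2\asymp N^{-1}$ and of order one in the "edge" regime $\sigma^2\asymp N^{-1/3}$. The fluctuations of $\mathcal N$ are the first open question of [2]. Later work on the model [3, 4] treats the mean count and the minimal loss.

The same "topology trivialization" had been found in the spherical spin glass with a random field [5]. For that model, Mehta, Hauenstein, Niemerg, Simm and Stariolo [6] observed numerically a variance of order $N$ in the bulk regime, and asked for a proof.

Our goal is to determine the size of the fluctuations, and to decide when they are Gaussian, for all noise levels. The count is a nonlinear function of all the Wishart eigenvalues, so limit theorems for linear statistics, or for spacings of determinantal processes [7], do not apply to it.

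We use the Helffer–Sjöstrand representation of covariances [8]. Naddaf and Spencer [9] used it to prove Gaussian limits for gradient fields. Erdős and Yau [10] and Boursier [11] combined it with regularity theory to study the gaps of one-dimensional gases. Our Lemma 4 follows this line, and its proof is inspired by the self-improving property of nonlocal equations [12]. Bounds on gaps through log-concavity also appear in [13].

## 2. Qualitative considerations and the main result

Let $s_1<\dots<s_N$ be the eigenvalues of $A^TA$, and put $\ell=\sigma/\sqrt N$. Almost surely the stationary points are in bijection with the real roots of
$$F(\lambda):=\ell^2\sum_{k=1}^N\frac{s_k\xi_k^2}{(\lambda-s_k)^2}=1.$$
Here the $\xi_k$ are the coordinates of $\mathbf b/\sigma$ along the left singular vectors of $A$. They are independent standard normals, independent of $s=(s_k)$.

There are two roots outside $[s_1,s_N]$, and $F$ is strictly convex on each gap $(s_i,s_{i+1})$. Call the gap *open*, and set $I_i=1$, if $F<1$ somewhere in it. Otherwise set $I_i=0$. Then almost surely
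$$\mathcal N=2+2X,\qquad X=\sum_{i=1}^{N-1}I_i.$$

Heuristically, a gap is open when it is longer than $\ell$. If $\ell\ll1/N$, level repulsion leaves about $N(N\ell)^2$ closed gaps. If $\ell\gg1/N$, only the $N^{-2}\ell^{-3}$ gaps nearest to the spectral edges can be open. This suggests that the number of gaps whose state is uncertain is
$$n=\min\big(N^2\sigma^2,\;N^{-1/2}\sigma^{-3}\big).$$

**Theorem.** *Let $\sigma=\sigma_N>0$ be arbitrary. There are constants $c,C>0$, depending only on $\mu$, such that the following holds.*

*(a) If $n\to\infty$, that is, if $N^{-2}\ll\sigma^2\ll N^{-1/3}$, then for large $N$*
$$cn\le\operatorname{Var}\mathcal N\le Cn,\qquad \mathbb E\mathcal N\ge cn,$$
*and $(\mathcal N-\mathbb E\mathcal N)/\sqrt{\operatorname{Var}\mathcal N}$ converges in law to a standard normal variable.*

*(b) If $n\to\infty$, the counts at comparable noise levels are jointly asymptotically Gaussian. Precisely, fix finitely many $c_a>0$ and $\theta_a\in\mathbb R$, and let $W=n^{-1/2}\sum_a\theta_a(\mathcal N(c_a\sigma)-\mathbb E\mathcal N(c_a\sigma))$. Then $\mathbb Ee^{\mathrm iW}-e^{-\operatorname{Var}W/2}\to0$.*

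*(c) If $n\not\to\infty$, no affine normalization of $\mathcal N$ converges to a continuous distribution.*

In particular $\mathcal N/\mathbb E\mathcal N\to1$ in $L^2$ throughout the window, so there the mean computed in [2] is also the typical value. In the bulk regime the fluctuations have size $\sqrt N$. They remain Gaussian however slowly the edge regime is left, and also down to the scale $\sigma^2\asymp N^{-2}$ at which the first stationary points disappear.

Write $\mathbb E_\xi$ for the expectation given $s$, and put
$$p_i=\mathbb E_\xi I_i,\qquad G_S=\sum_{i\in S}p_i,\qquad G=\mathbb E_\xi X.$$
We treat separately the fluctuation $X-G$ caused by the noise and the fluctuation $G-\mathbb EG$ caused by the matrix.

## 3. Asymptotic analysis

Throughout, $N$ is large, and constants do not depend on $N$ or $\sigma$.

### 3.1. The Wishart spectrum

Let $\varrho$ be the Marchenko–Pastur law with edges $s_\pm=(\sqrt{M/N}\pm1)^2$, and let $\#I$ be the number of eigenvalues in an interval $I$. We use three known facts.

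- Superimpose our spectrum with an independent real Wishart spectrum of dimensions $(M+1,N+1)$ and the same entry variance. Every second point then forms the complex Wishart spectrum of dimensions $(M,N)$ [14, Theorem 4.3].
- For the complex spectrum, $\#I$ is distributed as a sum of independent Bernoulli variables [15], and its mean is $N\varrho(I)+O(1)$ uniformly in $I$ [16].
- The variables $N^{2/3}(s_1-s_-)$ and $N^{2/3}(s_N-s_+)$ are tight [17].

The first two are combined as in [18]. By interlacing, the two real counts have means that differ by $O(1)$. Removing the independent copy by Jensen's inequality, we get
$$\log\mathbb Ee^{t(\#I-N\varrho(I))}\le C_T\big(1+t^2N\varrho(I)\big),\qquad |t|\le T.\tag{1}$$

The ordered eigenvalues have density proportional to
$$\prod_{j<k}(s_k-s_j)\prod_je^{-V(s_j)},\qquad V(t)=\tfrac N2t-\tfrac{M-N-1}2\log t.$$
This density is log-concave, and hence so are its marginals. A tight family of log-concave laws has uniformly exponential tails, so
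$$\mathbb P(s_1<s_--rN^{-2/3})+\mathbb P(s_N>s_++rN^{-2/3})\le Ce^{-cr}.\tag{2}$$

Fix $0<b_-<(\sqrt\mu-1)^2$ and $b_+>(\sqrt\mu+1)^2$. From now on we condition on
$$\Omega=\{b_-<s_1<\dots<s_N<b_+\}.$$
By (2) and $\mathcal N\le2N$, this does not affect the theorem, and (1) and (2) remain valid.

On $[b_-,b_+]$ we have $V''\asymp N$. The Hessian of minus the log-density is the form
$$\mathcal E(u)=\sum_{j<k}v_{jk}^2+\sum_jV''(s_j)u_j^2,\qquad v_{jk}=\frac{u_j-u_k}{s_j-s_k}.$$
Put $v_{jj}=0$, $v_i=v_{i,i+1}$ and $g_i=s_{i+1}-s_i$. Call a function on $\Omega$ *admissible* if it is bounded and is Lipschitz on $\{\min_ig_i\ge\delta\}$ for every $\delta>0$.

Suppose that $Y$ is admissible and that its directional derivatives satisfy $|\partial_uY|\le\Gamma\,\mathcal E(u)^{1/2}$. The Brascamp–Lieb inequality [19], applied to $Y$ and to $(Y-\mathbb EY)^2$, gives
$$\operatorname{Var}Y\le\mathbb E\Gamma^2,\qquad \mathbb E(Y-\mathbb EY)^4\le C\,\mathbb E\Gamma^4.\tag{3}$$

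**Cells.** Divide $[s_-,s_+]$ into consecutive cells $J_1,\dots,J_N$ of $\varrho$-mass $1/N$, and let $t_j$ be the $\varrho$-median of $J_j$. Extend $J_1$ to $b_-$ and $J_N$ to $b_+$. Put
$$\hat\jmath=\min(j,N+1-j),\qquad d_j=N^{-2/3}\hat\jmath^{-1/3}.$$
The *inner* cells, those with $1<j<N$, have length $\asymp d_j$. Let $J_j^+$ be the $2d_j$-neighbourhood of $J_j$, and define
$$Z_j=1+\sum_k\Big(1+\frac{|s_k-t_j|}{d_j}\Big)^{-7/4},\qquad \Lambda_j=Z_j+\max_k\frac{|s_k-t_j|}{d_j}.$$
The maximum runs over the eigenvalues in $J_j^+$ and the 64 nearest ones on each side of it, or as many as exist. For all $T$ and $p$,
$$\mathbb Ee^{TZ_j}\le C_T,\qquad \mathbb E\Lambda_j^p\le C_p.\tag{4}$$

For the first bound, note that the interval of radius $2^ld_j$ about $t_j$ has $N\varrho\le C2^{3l/2}$. By (1), its count divided by $2^{3l/2}$ has uniformly bounded exponential moments. Now $Z_j-1$ is at most a sum of these ratios with weights $C2^{-l/4}$, and Jensen's inequality applies.

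For the second, suppose that the maximum exceeds a large $r$, say to the right of $t_j$. If $t_j+rd_j/2\le s_+$, then a fixed interval with $N\varrho\ge cr$ contains fewer than 64 eigenvalues. Otherwise $\hat\jmath\le Cr$ and $s_N-s_+\ge rd_j/2\ge cr^{2/3}N^{-2/3}$. By (1) and (2), the probability is at most $Ce^{-cr^{2/3}}$.

**Scales.** Put
$$m=\min(N,N^{-2}\ell^{-3}),\qquad d_*=N^{-2/3}m^{-1/3}=\max(\ell,1/N),\qquad \eta_j=\ell/d_j.$$
Then $n=m\ell^2/d_*^2\le m$. Let $\nu_1=\nu_N=1$, and let $\nu_j=\min(\eta_j^2,\eta_j^{-4})$ for inner cells. Checking the cases $m=N$ and $m=n<N$ gives
$$\nu_j\le\frac nm\min\big(1,(m/\hat\jmath)^{4/3}\big)\quad(1<j<N),\qquad\sum_j\nu_j\le C(1+n).\tag{5}$$

### 3.2. Estimates for a single gap

Let $s_i\in J_j$, and let $\delta_{ik}$ be the distance from $s_k$ to $[s_i,s_{i+1}]$. For integers $r\ge1$ define
$$L_i=\Lambda_j,\qquad \kappa_i=\frac{g_i^2}{\ell^2}(1-p_i)^{1/2},\qquad \omega_i=\begin{cases}1-p_i,&\eta_j\le1,\\ p_i,&\eta_j>1,\end{cases}$$
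$$a_{ik}=\min\Big(1,\frac{g_i^2}{\delta_{ik}^2}\Big),\qquad \pi_{i,r}=\min\Big(1,\sum_{|k-i|>r}\frac{\ell^2}{\delta_{ik}^2}\Big).$$

We have $g_i\le2L_id_j$. Counting the contributions to $Z_j$ of the eigenvalues from $s_i$ to $s_k$ gives
$$1+|k-i|\le L_i(1+L_i+\delta_{ik}/d_j)^{7/4}.$$
Consequently
$$a_{ik}\le CL_i^4(1+|k-i|)^{-8/7},\qquad \pi_{i,r}\le C(1+\eta_j^2)L_i^2r^{-1/7}.\tag{6}$$
For the second bound, use $\pi_{i,r}\le1$ if $r\le CL_i^3$, and $\delta_{ik}/d_j\ge\frac12(|k-i|/L_i)^{4/7}$ otherwise.

Next write $(\xi_i,\xi_{i+1})=\sqrt{2E}(\cos\varphi,\sin\varphi)$, with $E$ standard exponential and independent of $\varphi$. On the gap, $F=EF_0+F_1$, where $F_1$ collects the poles other than $s_i$ and $s_{i+1}$. Thus
$$I_i=\mathbf 1\{E<T_i\},\qquad T_i=\sup_{s_i<\lambda<s_{i+1}}\frac{(1-F_1(\lambda))_+}{F_0(\lambda)},\qquad \frac1{F_0}\le\frac{g_i^2}{2b_-\ell^2}.\tag{7}$$
In particular $1-p_i=\mathbb E_\xi e^{-T_i}$, which is at least $c$ whenever $g_i\le\ell$.

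**Lemma 1.** *Let $K_j=\sum_{i:s_i\in J_j}\kappa_i^2$. For every fixed $p$, every cell $j$ and every set $\mathcal J$ of cells,*
$$\mathbb E\sum_{i:s_i\in J_j}L_i^p\big(\kappa_i^2+\omega_i^{1/16}\big)\le C_p\nu_j,\tag{8}$$
$$\Big\|\sum_{j\in\mathcal J}K_j\Big\|_2\le C\Big(1+\sum_{j\in\mathcal J}\nu_j\Big),\qquad\|K_j\|_4\le C\min(1,\eta_j^{-4}).\tag{9}$$

*Proof.* A cell contains at most $C\Lambda_j^3$ eigenvalues, and an inner cell at most $CZ_j$.

Suppose first that $\eta_j>1$. Then $\kappa_i\le4\Lambda_j^2\eta_j^{-2}$. On the gap, $F$ is at least $c(\eta_j/\Lambda_j)^2$ times a chi-square variable with 64 degrees of freedom. Hence $p_i\le C(\Lambda_j/\eta_j)^{64}$.

Now let $\eta_j\le1$. Every pole is at distance at least $g_i/2$ from the midpoint $c_i$ of the gap, and $1-p_i\le\mathbb P_\xi(F(c_i)\ge1)$. For an inner cell, the inequalities of Minkowski and Markov give
$$1-p_i\le C_q\Big(\frac{Z_j\ell^2}{\min(g_i,d_j)^2}\Big)^q\qquad(q\ge1).$$
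For an end cell the same holds with $\Lambda_j^3$ in place of $Z_j$, so that $\kappa_i\le C\Lambda_j^5$. In an inner cell, taking $q=4$ and $q=32$ gives
$$\kappa_i^2+\omega_i^{1/16}\le\begin{cases}C\Lambda_j^8\eta_j^2,&g_i>d_j,\\ CZ_j^4\min(1,(\ell/g_i)^4),&g_i\le d_j.\end{cases}$$

These bounds and (4) prove the $L^4$ estimate. They also settle every contribution to the other two estimates, except that of the gaps $g_i\le d_j$ in inner cells with $\eta_j\le1$.

Let $\Theta_j$ be the sum of $\min(1,(\ell/g_i)^4)$ over those gaps in $J_j$. We claim that
$$\mathbb E[\Theta_j\Phi]\le C\eta_j^2\,\mathbb E[e^{CZ_j}\Phi]\tag{10}$$
for any $\Phi\ge0$ that changes by at most a bounded factor when two eigenvalues are moved within $J_j^+$. Such a move changes $Z_{j'}$ by at most 2 for every $j'$, and changes $\Lambda_j$ by a bounded amount.

Regard the eigenvalues as unordered. Bound $\Theta_j$ by the corresponding sum over all pairs $x\pm r$ with $r\le d_j/2$ and $\operatorname{dist}(x,J_j)\le d_j/2$. Given $x$ and the other eigenvalues, $r$ has density proportional to $rf(r)$, where
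$$f(r)=e^{-V(x+r)-V(x-r)}\prod_k|(s_k-x)^2-r^2|.\tag{11}$$

On $[0,d_j]$ the exponential varies by a bounded factor, since $Nd_j^2\le1$. The product over $|s_k-x|>2d_j$ varies by a factor at most $e^{CZ_j}$. The remaining factors form the modulus of a polynomial of degree $D\le CZ_j$. By Markov's inequality for polynomials, this modulus is at least half its maximum on an interval of length $cd_j/(1+D)^2$. Therefore
$$\int_0^{d_j}\min\big(1,(\ell/2r)^4\big)\,rf(r)\,dr\le C\ell^2\sup_{[0,d_j]}f\le\eta_j^2e^{CZ_j}\int_0^{d_j}rf(r)\,dr.$$
Integrate over the remaining variables. There are at most $CZ_j^2$ pairs in $J_j^+$, so (10) follows.

Taking $\Phi=\Lambda_j^{p+4}$ proves (8). If $J_j^+$ and $J_{j'}^+$ are disjoint, moves in $J_j^+$ do not change $\Theta_{j'}$. Two applications of (10) then give
$$\mathbb E[Z_j^4\Theta_jZ_{j'}^4\Theta_{j'}]\le C\eta_j^2\eta_{j'}^2.$$
Each $J_j^+$ meets boundedly many others, and $\mathbb E(Z_j^4\Theta_j)^2\le C\,\mathbb E[Z_j^9\Theta_j]\le C\eta_j^2$. This proves the $L^2$ estimate. ∎

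### 3.3. Dependence on the eigenvalues and on the noise

Put $D_i(u)=\max_k|v_{ik}|+\max_k|v_{i+1,k}|$. Then
$$\sum_iD_i(u)^2\le C\mathcal E(u),\qquad\sum_iu_i^2\le C\mathcal E(u)/N.$$

**Lemma 2.** *The functions $p_i$ are admissible, and for every $r\ge1$,*
$$\limsup_{\tau\to0}\frac{\mathbb E_\xi|I_i(s+\tau u)-I_i(s)|}{|\tau|}\le C\kappa_i\Big(|u_i|+\max_{|j-i|\le r}|v_j|+\pi_{i,r}D_i(u)\Big).$$

*Proof.* Write $\lambda=(1-\theta)s_i+\theta s_{i+1}$ and keep $\theta$ fixed. The derivative $\partial_u\log|\lambda-s_k|$ is a convex combination of $v_i$ and $v_{ik}$ if $k\le i$, and of $v_i$ and $v_{i+1,k}$ if $k>i$. Also $|u_k|\le|u_i|+b_+|v_{ik}|$.

Hence the logarithmic derivative of the $k$-th term of $F$ is at most $C(|u_i|+D_i)$ in absolute value. For $|k-i|\le r$ we may replace $D_i$ by $\max_{|j-i|\le r}|v_j|$, because a difference quotient is an average of consecutive ones.

Only points with $F_1<1$ matter in (7). There the terms with $|k-i|>r$ sum to at most
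$$F_*=\min\Big(1,\;b_+\ell^2\sum_{|k-i|>r}\xi_k^2/\delta_{ik}^2\Big).$$
This bound is uniform in $\theta$. So $T_i$ is locally Lipschitz, and its directional derivatives are bounded by
$$C(g_i/\ell)^2\Big(|u_i|+\max_{|j-i|\le r}|v_j|+F_*D_i\Big).$$
The expectation in the lemma equals $\mathbb E_\xi|e^{-T_i(s+\tau u)}-e^{-T_i(s)}|$. Apply Cauchy–Schwarz, using $\mathbb E_\xi e^{-2T_i}\le1-p_i$ and $\mathbb E_\xi F_*^2\le C\pi_{i,r}^2$. ∎

Write $\mathcal K(S)=\sum_{i\in S}\kappa_i^2$, and $\mathcal K$ for the sum over all gaps. Lemma 2 with $r=1$ and (3) give
$$\operatorname{Var}G_S\le C\,\mathbb E\mathcal K(S),\qquad\|G_S-\mathbb EG_S\|_4^2\le C\|\mathcal K(S)\|_2.\tag{12}$$

Given $s$, each $I_i$ is a decreasing function of the independent variables $\xi_k^2$. By Harris' inequality the $I_i$ are therefore associated, and in particular nonnegatively correlated.

**Lemma 3.** *For $k\ge0$,*
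$$\sum_i\mathbb E\operatorname{Cov}_\xi(I_i,I_{i+k})\le C(1+n)(1+k)^{-15/14}.$$

*Proof.* Fix $s$, and let $Q_i$ be the average of $I_i$ over $\xi_i$ and $\xi_{i+1}$. By (7), changing another variable $\xi_k^2$ by $y$ changes $Q_i$ by at most $C(1+|y|)a_{ik}$.

Let $|i-j|\ge2$. Define $I_i'$ and $Q_i'$ by setting $\xi_j=\xi_{j+1}=0$, and define $I_j'$ and $Q_j'$ symmetrically. By monotonicity,
$$\mathbb E_\xi|I_i'-I_i|\le C(a_{ij}+a_{i,j+1}),$$
and likewise for $j$.

Given all the $\xi_k$ except these four, $I_i'$ and $I_j'$ are independent. Their covariance thus equals that of $Q_i'$ and $Q_j'$. Revealing the remaining $\xi_k$ one at a time gives martingale increments with $L^2$ norms at most $Ca_{ik}$ and $Ca_{jk}$. Since $a_{ii}=a_{i,i+1}=1$, we obtain from (6)
$$\operatorname{Cov}_\xi(I_i,I_j)\le C\sum_ka_{ik}a_{jk}\le CL_i^4L_j^4(1+|i-j|)^{-8/7}.$$
This bound is trivially true for $|i-j|\le1$.

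The covariance is also at most $\min(\omega_i,\omega_j)$. Interpolating with exponents $15/16$ and $1/16$ bounds it by
$$C(1+|i-j|)^{-15/14}\big(L_i^8\omega_i^{1/16}+L_j^8\omega_j^{1/16}\big).$$
Now use (8) and (5). ∎

### 3.4. The order of the variance and the ends of the window

Lemma 3, (12), (8) and (5) give
$$\operatorname{Var}X=\mathbb E\operatorname{Var}_\xi X+\operatorname{Var}G\le C(1+n).$$

**Proof of (c).** Suppose that $n$ is bounded along a subsequence. If $\ell\le1/N$, all $\eta_j\le1$, and (8) shows that $\mathbb E(N-1-X)$ is bounded. If $\ell>1/N$, then $\eta_j>1$ outside boundedly many cells, and (8) and (4) show that $\mathbb EX$ is bounded. In both cases the integer $X$ has an atom of mass bounded below. This excludes a continuous limit law. ∎

From now on $n\to\infty$, and hence $m\to\infty$.

**The lower bounds in (a).** Both $\mathbb EX$ and, by association, $\operatorname{Var}X$ are at least $\mathbb E\sum_ip_i(1-p_i)$. We show that this sum is at least $cn$.

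Condition on the midpoint $c_i$ and on all eigenvalues except $s_i$ and $s_{i+1}$. Then $g_i/2$ has density proportional to $rf(r)$, with $f$ as in (11), on an interval $(0,\bar r)$ with $2\bar r\le s_{i+2}-s_{i-1}$. On this interval $f$ is decreasing. So the conditional probability of $g_i\le\ell$ is at least $\min(1,\ell^2/(s_{i+2}-s_{i-1})^2)$.

By (1) and (2), with probability tending to one,
$$s_{\lfloor m/4\rfloor+2}\le t_{\lfloor m/2\rfloor}\le s_-+Cmd_*,\qquad s_1\ge s_--md_*.$$
On this event at least $cm$ indices $2\le i\le m/4$ satisfy $s_{i+2}\le t_{\lfloor m/2\rfloor}$ and $s_{i+2}-s_{i-1}\le Cd_*$. For each $i$, these two conditions are determined by the conditioning above. Hence the expected number of gaps $g_i\le\ell$ in cells with $\hat\jmath\le m$ is at least $cm\ell^2/d_*^2=cn$.

In these cells $\eta_j\le1$, and these gaps have $\omega_i=1-p_i\ge c$. By (8), the expected number of them with $L_i>K$ is at most $Cn/K$. By (8) with $\ell/K$ in place of $\ell$, the expected number with $g_i\le\ell/K$ is at most $C(1+n/K^2)$. For a large fixed $K$, on average at least $cn$ gaps remain after both kinds are discarded.

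Consider a remaining gap. By (6), for a large fixed $r$ the terms of $F(c_i)$ with $|k-i|>r$ have total conditional mean at most $1/4$. Each of the other terms is at most $4b_+K^2\xi_k^2$. By independence, both sums are below $1/2$ with probability at least $c$. Thus $p_i\ge c$, as required. ∎

### 3.5. Fluctuations caused by the noise

We show that for fixed $t$,
$$\mathbb E\,\Big|\mathbb E_\xi e^{\mathrm it(X-G)/\sqrt n}-\exp\Big(-\frac{t^2}{2n}\mathbb E\operatorname{Var}_\xi X\Big)\Big|\to0.\tag{13}$$

Cut the indices into blocks of length $B=\lceil n^{1/4}\rceil$, the first and last possibly shorter. Let $X_b$ be the block sums and $U=\sum_b\operatorname{Var}_\xi X_b$. For a uniformly random offset of the blocks, two indices at distance $k$ are separated with probability $\min(1,k/B)$. By Lemma 3, some deterministic offset therefore gives
$$\mathbb E(\operatorname{Var}_\xi X-U)=o(n),$$
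where the integrand is nonnegative.

Newman's inequality [20] states that, for associated variables $I_i$ and real functions $f_1,f_2$ of them with bounded derivatives,
$$|\operatorname{Cov}(f_1,f_2)|\le\sum_{i,j}\|\partial_if_1\|_\infty\|\partial_jf_2\|_\infty\operatorname{Cov}(I_i,I_j).$$
It lets us replace the conditional characteristic function in (13) by the product over the blocks, with an error $o(1)$ in $L^1$. Since $0\le X_b\le B$, Taylor expansion shows that this product is $e^{-t^2U/2n}+O(BUn^{-3/2})$.

Finally, Lemma 2 gives $|\partial_uU|\le CB\,\mathcal K^{1/2}\mathcal E(u)^{1/2}$. By (3), $\operatorname{Var}U\le CB^2n=o(n^2)$. This proves (13).

### 3.6. Decorrelation of distant parts of the spectrum

Fix a set $\Delta\subset[s_-,s_+]$, a length $d>0$, a constant $K_0\ge1$, and a set $\mathcal R$ of $q$ powers of two with largest element $R_1$. Let $\Delta^+$ be the $3R_1d$-neighbourhood of $\Delta$. Assume that $\Delta^+\subset(b_-,b_+)$ and $NR_1d^2\le1$.

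Let $\mathcal G$ be the following event: for every $R\in\mathcal R$, with $h=Rd$, and every $z\in h\mathbb Z$ within distance $h$ of $\Delta$,
$$\#(z,z+h]\ge R,\qquad \zeta_z:=\frac1R\sum_k\Big(1+\frac{|s_k-z|}h\Big)^{-2}\le K_0.$$

**Lemma 4.** *Let $Y_1,Y_2$ be admissible, with $\operatorname{Var}Y_2\le K_0$, and let $\alpha,\beta,\beta'\ge0$ be functions of $s$. Suppose that*
$$|\partial_uY_1|\le\alpha\,\mathbf 1_{\mathcal G}\Big(\sum_{i:s_i\in\Delta}v_i^2\Big)^{1/2}+\beta\,\mathcal E(u)^{1/2}$$
*for all $u$. Suppose also that $|\partial_uY_2|\le\beta'\mathcal E(u)^{1/2}$ whenever $u_k=0$ for all $k$ with $s_k\notin\Delta^+$. Then*
$$|\operatorname{Cov}(Y_1,Y_2)|\le C_{K_0}\Big(\|\alpha\|_2\big(q^{-1/2}+\|\beta'\|_2\big)^{1/2}+\|\beta\|_2\Big).$$

*Proof.* Let $\chi$ be the piecewise linear function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Throughout the proof $N$ is fixed.

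*Step 1: regularization.* Multiply $Y_1$ and $Y_2$ by $\Pi=\prod_i(1-\chi(g_i/\delta))$. We have
$$|\partial_u\Pi|\le2\sqrt N\,\mathbf 1\{\min_ig_i\le2\delta\}\,\mathcal E(u)^{1/2}.$$
So as $\delta\to0$, the changes in $\beta$, $\beta'$ and the covariances tend to zero. We may thus assume that $Y_1,Y_2$ vanish on $\Omega\cap\{\min g_i\le\delta\}$. We extend them to bounded Lipschitz functions on $\mathbb R^N$.

Let $V_\epsilon$ be smooth and equal to $V$ on $[b_-,b_+]$, with $cN\le V_\epsilon''\le C_\epsilon$, and let it tend to infinity outside that interval as $\epsilon\to0$. Define $U_\epsilon$ on $\mathbb R$ by
$$U_\epsilon(1)=0,\qquad U_\epsilon'(x)=\epsilon^{-1}\big(\arctan(x/\epsilon)-\pi/2\big).$$
Then $U_\epsilon(x)\to-\log x$ for $x>0$, and $U_\epsilon(x)\to\infty$ for $x<0$.

Consider the probability measure on $\mathbb R^N$ with energy $\sum_jV_\epsilon(s_j)+\sum_{j<k}U_\epsilon(s_k-s_j)$. By dominated convergence it tends to our measure in total variation. Its Hessian is
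$$\mathcal E_\epsilon(\psi,u)=\sum_{j<k}w_{jk}(\psi_j-\psi_k)(u_j-u_k)+\sum_jV_\epsilon''(s_j)\psi_ju_j,\qquad w_{jk}=\frac1{(s_j-s_k)^2+\epsilon^2}.$$
On $\Omega\cap\{\min g_i\ge\delta\}$, the ratio of the two densities and the ratio of the two Hessian forms tend to 1 uniformly. Expectations in the rest of the proof refer to the regularized measure.

*Step 2: choice of a scale.* The Hessian is bounded and uniformly positive. The Helffer–Sjöstrand representation [8] therefore provides a vector field $\psi$ in the weighted Sobolev space $H^1$ such that
$$\operatorname{Cov}(Y,Y_2)=\mathbb E\,\partial_\psi Y,\qquad\mathbb E\Big[\sum_j\nabla\psi_j\cdot\nabla u_j+\mathcal E_\epsilon(\psi,u)\Big]=\mathbb E\,\partial_uY_2\tag{14}$$
for all Lipschitz $Y$ and all vector fields $u\in H^1$. Put
$$e_j=|\nabla\psi_j|^2+V_\epsilon''(s_j)\psi_j^2+\sum_{k\ne j}w_{jk}(\psi_j-\psi_k)^2.$$
Taking $u=\psi$ and $Y=Y_2$ gives $\mathbb E\sum_je_j\le2\operatorname{Var}Y_2\le C$. In particular $\mathbb E|\psi|^2$ is bounded uniformly in $\epsilon$.

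For $\epsilon\le d$ we have $\sum_{R\in\mathcal R}(Rd)^{-2}\mathbf 1\{|s_j-s_k|\le4Rd\}\le Cw_{jk}$. Hence some $R\in\mathcal R$, with $h=Rd$, satisfies
$$\mathbb E\,h^{-2}\sum_{|s_j-s_k|\le4h}(\psi_j-\psi_k)^2\le C/q.\tag{15}$$

*Step 3: a test field.* For each $z\in h\mathbb Z$ within distance $h$ of $\Delta$, put
$$\chi_j=\chi\Big(\frac{s_j-z}h\Big),\qquad\vartheta=\chi(\zeta_z/K_0),\qquad\mathfrak m=\frac1R\sum_k\chi_k,$$
$$\phi_j=\frac1R\sum_k\chi_k(\psi_j-\psi_k),\qquad u_j^z=\vartheta\chi_j\phi_j,$$
$$B_z=\{j:|s_j-z|\le2h\},\qquad O_z=h^{-2}\sum_{j,k\in B_z}(\psi_j-\psi_k)^2.$$
The field vanishes unless $\zeta_z\le2K_0$. In that case $|B_z|\le CR$, so that
$$\mathfrak m\le C,\qquad\sum_{j\in B_z}\phi_j^2\le Ch^2O_z/R.$$
We estimate the three parts of the left side of (14) for $u=u^z$.

For the pair terms, order each pair so that $\chi_j\ge\chi_k$. Then
$$u_j^z-u_k^z=\vartheta\mathfrak m\chi_k(\psi_j-\psi_k)+\vartheta(\chi_j-\chi_k)\phi_j.$$
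The second term vanishes unless $j\in B_z$. For such $j$,
$$\sum_kw_{jk}(\chi_j-\chi_k)^2\le\sum_k\min\big(h^{-2},(s_j-s_k)^{-2}\big)\le CR/h^2.$$
So the squares of the second terms, summed with weights $w_{jk}$, total at most $CO_z$.

For the potential term, $\sum_jV_\epsilon''(s_j)(u_j^z)^2\le CNh^2O_z/R\le CO_z$, since $NRd^2\le1$.

For the gradient term, write $u^z=\mathsf L\psi$. Here $\mathsf L$ is the graph Laplacian with conductances $\mathsf c_{jk}=\vartheta\chi_j\chi_k/R$, and it is positive semidefinite. The part of $\sum_j\nabla\psi_j\cdot\nabla u_j^z$ in which the derivative falls on $\psi$ is therefore nonnegative. Since $|\nabla\zeta_z|\le2\zeta_z/h$, we have $|\nabla\mathsf c_{jk}|\le C/(Rh)$, and this gradient vanishes unless $j,k\in B_z$. Thus the other part of $\nabla u^z$ satisfies
$$\sum_j\Big|\sum_k(\psi_j-\psi_k)\nabla\mathsf c_{jk}\Big|^2\le CO_z.$$

By Cauchy–Schwarz, the integrand on the left of (14) is at least
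$$\vartheta\mathfrak m\sum_{j<k}\min(\chi_j,\chi_k)w_{jk}(\psi_j-\psi_k)^2-C\Big(O_z\sum_{j\in B_z}e_j\Big)^{1/2}.\tag{16}$$
The same estimates give $\mathcal E_\epsilon(u^z,u^z)\le C(O_z+\sum_{j\in B_z}e_j)$.

*Step 4: summation.* Let $u=\sum_zu^z$. The sets $B_z$ have bounded overlap. Hence $\mathbb E\mathcal E_\epsilon(u,u)\le C$, and $\mathbb E\sum_zO_z\le C/q$ by (15).

The field $u$ moves only eigenvalues in $\Delta^+$, so $\mathbb E\partial_uY_2\le C\|\beta'\|_2+o(1)$ as $\epsilon\to0$. Here the complement of $\Omega$ contributes $o(1)$, because its probability tends to zero, $\nabla Y_2$ is bounded, and $u$ is bounded in $L^2$.

On $\Omega\cap\mathcal G$, given $s_i\in\Delta$, choose $z$ with $z-h<s_i\le z$. For this $z$ we have $\chi_i=\chi_{i+1}=\vartheta=1$ and $\mathfrak m\ge1$. Summing (16) over $z$ and using (14) therefore gives
$$\mathbb E\Big[\mathbf 1_{\Omega\cap\mathcal G}\sum_{i:s_i\in\Delta}w_{i,i+1}(\psi_{i+1}-\psi_i)^2\Big]\le C\big(q^{-1/2}+\|\beta'\|_2\big)+o(1).$$
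Insert the hypothesis on $Y_1$ into $\operatorname{Cov}(Y_1,Y_2)=\mathbb E\partial_\psi Y_1$, apply Cauchy–Schwarz, and let $\epsilon\to0$. The complement of $\Omega$ is negligible as before. ∎

### 3.7. Fluctuations caused by the matrix

We now prove that for fixed $t$,
$$\mathbb Ee^{\mathrm it(G-\mathbb EG)/\sqrt n}-e^{-t^2\operatorname{Var}G/2n}\to0.\tag{17}$$

**Reduction to blocks.** Fix a large $K$. Let $\mathcal G_0$ be the event that every $s_i$ with $\hat\imath\le2Km$ lies in a cell $J_j$ with $|j-i|\le m^{2/3}$. By (1), $\mathbb P(\mathcal G_0^c)\le Cme^{-cm^{1/3}}$. By (9), $\|\mathcal K\|_4\le Cm$. Hence $\|\mathcal K\mathbf 1_{\mathcal G_0^c}\|_2\to0$.

Let $S_0=\{i:m/K\le\hat\imath\le Km\}$. From (5), (8) and (9) we get
$$\mathbb E\mathcal K(S_0^c)\le CK^{-1/3}n+o(n),\qquad\|\mathcal K(S)\|_2\le Cn|S|/m+o(n),\tag{18}$$
where $S\subset S_0$ is any interval and $C$ does not depend on $K$. By (12), it suffices to prove (17) for $G_{S_0}$. Constants may now depend on $K$.

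Fix a large integer $k$. Choose at most $Ck$ intervals in $S_0$, called blocks, of length at most $m/k$ and at mutual distances at least $m^{3/4}$. Choose them to cover $S_0$ except for $O(k)$ intervals of length $O(m^{3/4})$. By (12) and (18), the omitted indices contribute a sum of variance $o(n)$.

**The blocks are asymptotically independent.** Let $S$ be a block and $S'$ a union of other blocks. Put
$$Y_1=f_1\big((G_S-\mathbb EG_S)/\sqrt n\big),\qquad Y_2=f_2\big((G_{S'}-\mathbb EG_{S'})/\sqrt n\big),$$
with $f_1,f_2$ fixed Lipschitz functions. We claim that $\operatorname{Cov}(Y_1,Y_2)\to0$.

Apply Lemma 4 with $\Delta$ the union of the cells $J_j$ with $\operatorname{dist}(j,S)\le2m^{2/3}$. Let $\mathcal R$ consist of the powers of two in $[m^{1/8},m^{1/4}]$, so that $q\to\infty$, and let $d=C_0d_*$. We have $NR_1d^2\to0$, because $Nd_*^2\le1/m$. Near $\Delta$ the cells have length $\asymp d_*$, so $\Delta^+$ extends $\Delta$ by $O(m^{1/4})$ cells at each end.

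For a large constant $C_0$, the intervals in the definition of $\mathcal G$ satisfy
$$N\varrho((z,z+h])\ge2R,\qquad N\varrho([z-2^lh,z+2^lh])\le C2^{3l/2}R\quad(l\ge0).$$
For a large constant $K_0$, (1) and a union bound then give $\mathbb P(\mathcal G^c)\le Cme^{-cm^{1/8}}\to0$. By (12) we may also take $K_0\ge\operatorname{Var}Y_2$.

For $Y_1$, use Lemma 2 with a fixed $r$. On $\mathcal G_0$, all eigenvalues whose indices are within $r$ of $S$ lie in $\Delta$. So the hypothesis of Lemma 4 holds with
$$\alpha^2=\frac{Cr\mathcal K}n,\qquad\beta^2=\frac Cn\Big(\frac{\mathcal K}N+\mathcal K\mathbf 1_{(\mathcal G\cap\mathcal G_0)^c}+\mathbf 1_{\mathcal G_0}\sum_{i\in S}\kappa_i^2\pi_{i,r}^2\Big).$$
On $\mathcal G_0$ the cells involved have $\eta_j\le C$. Thus (6), (8) and (9) give $\|\alpha\|_2\le C\sqrt r$ and $\|\beta\|_2\le Cr^{-1/7}+o(1)$.

For $Y_2$, use Lemma 2 with $r'=\lfloor m^{2/3}\rfloor$. On $\mathcal G_0$, no eigenvalue whose index is within $r'+1$ of $S'$ lies in $\Delta^+$. For the directions $u$ in Lemma 4, only the terms $\pi_{i,r'}D_i$ survive. The same estimates give $\|\beta'\|_2\to0$.

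Lemma 4 now yields $\limsup|\operatorname{Cov}(Y_1,Y_2)|\le Cr^{-1/7}$. Since $r$ is arbitrary, the claim follows.

**Conclusion.** Take sines and cosines for $f_1,f_2$. The characteristic function of the normalized sum over the blocks is then the product of the individual ones, up to $o(1)$. Taking linear functions shows that the variances add, up to $o(n)$.

By (12) and (18), the third absolute moments of the centred, normalized block sums total at most $Ck^{-1/2}+o(1)$. By Taylor expansion, the product differs from the Gaussian characteristic function of the same variance by at most $Ck^{-1/2}+o(1)$. Letting $N\to\infty$, then $k\to\infty$, and then $K\to\infty$ proves (17).

**Proof of (a) and (b).** Conditioning on $s$ and combining (13) with (17), we obtain
$$\mathbb Ee^{\mathrm it(X-\mathbb EX)/\sqrt n}-e^{-t^2\operatorname{Var}X/2n}\to0.$$
Together with the bounds of Section 3.4, this proves (a).

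For (b), replace $I_i$ by $\sum_a\theta_aI_i(c_a\sigma)$. The scales $m$, $n$ and $d_*$ at the different noise levels agree up to constants, and the derivative bounds of Lemma 2 add. All the indicators $I_i(c_a\sigma)$ are decreasing in the $\xi_k^2$, so they are jointly associated. The proof of Lemma 3 applies to two indicators at different levels.

In Section 3.5, apply Newman's inequality to this whole family, and choose the offset that makes the sum of all its covariances between different blocks $o(n)$ in mean. The rest of Sections 3.5 and 3.7 is unchanged. ∎

## 4. Open questions

We have found the exact range of noise in which the number of stationary points is Gaussian, and the order of its variance there. The proof also covers the spherical spin glass of [5, 6]. In that model the weights $s_k$ in $F$ are replaced by 1, the potential $V$ is quadratic, and the three facts quoted in Section 3.1 have GOE counterparts. In particular, its count has variance of order $N$ in the bulk regime, as observed in [6].

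Three questions remain open:

1. the convergence of $\operatorname{Var}\mathcal N/N$ in the bulk regime, and the value of the limit;
2. the discrete limit laws at the endpoints $\sigma^2\asymp N^{-2}$ and $\sigma^2\asymp N^{-1/3}$;
3. the extension to matrices $A$ with non-Gaussian entries.
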